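# The Insertion/Deletion Equivalence for $d$-dimensional Arrays Is Not Algorithmic Unless P = UP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code that corrects hyperplane deletions in $d$-dimensional arrays also corrects any combination of insertions and deletions with the same number of errors in each direction. We ask whether polynomial-time decoding carries over as well. We show that it does not, assuming $\mathrm P\ne\mathrm{UP}$, that is, assuming that injective worst-case one-way functions exist. All our codes are binary and have polynomial-time encoders. For $d\ge2$ and a fixed number of errors, we determine exactly which sets of error patterns can be the efficiently decodable ones, and we attain each of them with asymptotically optimal redundancy. For every $d\ge1$ and a small constant fraction of errors, we give an approximate classification. As a particular result, for every $\gamma\in(0,1)$ there are $\delta>0$ and a code for vectors, of rate close to one, that is decodable in polynomial time from $\delta n$ deletions but not from $n^\gamma$ insertions. Another such code is decodable from $\delta n$ deletions and from $\delta n$ insertions, but not from $n^\gamma$ of each. For vectors, and for a fixed number of errors, the assumption $\mathrm P\neq\mathrm{UP}$ is necessary.

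## I. Introduction

Levenshtein [1] proved that a code for vectors corrects $t$ deletions if and only if it corrects every mixture of $t$ insertions and deletions. For this reason many constructions treat deletions only. The equivalence concerns disjointness of error balls and provides no decoder. Brakensiek, Guruswami and Zbarsky [2, Sec. 6] pointed out this caveat and adapted their decoder by hand. Guruswami and Li [3] devoted a paper to the same task for several families of deletion codes. A footnote in [4] remarks that the implication fails in general for efficient decoding, but we know of no proof of a superpolynomial separation. The known asymmetries between insertions and deletions, such as those in [5], concern list decoding and are combinatorial.

For arrays, the equivalence between row/column insertions and deletions was established in [6], [7]. Stylianou, Welter, Bitar, Wachter-Zeh and Yaakobi [8] extended it to hyperplanes in any dimension and to mixtures of insertions and deletions. Later work, for example [9], uses their theorem to restrict attention to deletions and then designs efficient decoders.

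In this work we determine how much of the equivalence survives when decoders must run in polynomial time. One implication is trivial: a decoder also handles fewer deletions and fewer insertions than it was built for. Assuming $\mathrm P\ne\mathrm{UP}$, we show that little else is true.

- For $d\geq2$ and a fixed number of errors, the only further rule is that insertions can be removed by exhaustive search (Theorem 2). In particular, one row insertion can be easy to decode while one row deletion is hard. This cannot happen for vectors.
- For any $d\ge1$ and a small constant fraction of errors, the trivial implication is the only one, up to a factor $1-\varepsilon$ and among error counts that are zero or at least $n^\gamma$ (Theorem 3). Thus the equivalence fails even for vectors, and even if the decoding radius may drop from $\delta n$ to $n^\gamma$.

For vectors, and for a fixed number of errors, the assumption cannot be weakened (Theorem 4). Our codes are designed for the separation, and the hardness is worst-case.

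All constructions share one idea. A short part $w$ of the message is stored twice. The value $f(w)$ of an injective one-way function is protected against every error pattern, so the code is error-correcting. The string $w$ itself is stored in a fragile form, which chosen error patterns can erase and the others cannot.

## II. Notation and Preliminaries

Let $[n]=\{1,\dots,n\}$. Arrays are binary, the dimension $d$ is fixed, and inequalities between vectors hold entrywise. We write $\mathbf 1$ for the all-one vector and $\mathbf e_i$ for the $i$-th unit vector. An *$x_i$-hyperplane* is the set of cells with a given $i$-th coordinate. A *subarray* is obtained by keeping a subset of the indices in each direction, in their original order.

A *pattern* is a pair $(\mathbf a,\mathbf b)$ of vectors in $\mathbb Z_{\ge0}^d$. It stands for $a_i$ deletions and $b_i$ insertions of $x_i$-hyperplanes, for each $i$. For an array $\mathbf X$ with all sides $n$, the ball $\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ consists of the arrays $\mathbf Y$ with sides $n-a_i+b_i$ that share with $\mathbf X$ a subarray with sides $n-a_i$. We call the cells of this subarray *surviving*.

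An *explicit code* is a family of maps $\mathrm{Enc}_n$ from $\{0,1\}^{k(n)}$ to arrays with all sides $n$, defined for all large $n$, with $k(n)$ and $\mathrm{Enc}_n$ computable in time polynomial in $n$. Its redundancy is $n^d-k(n)$ and its rate is $k(n)/n^d$. The code is *$\mathbf t$-deletion-correcting* if distinct messages have disjoint $(\mathbf t,\mathbf 0)$-balls. It is *$(\mathbf a,\mathbf b)$-decodable* if some polynomial-time algorithm, for all large $n$ and all messages $u$, recovers $u$ from $n$ and any $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathrm{Enc}_n(u))$. Patterns that depend on $n$ are assumed computable in time polynomial in $n$. Whenever we run an algorithm on an input that may violate its promise, we stop it at its time bound.

We use the equivalence in the following form.

**Theorem 1** ([1], [8]). *If $\mathbf a+\mathbf b\le\mathbf t$ and the $(\mathbf a,\mathbf b)$-balls of two arrays intersect, then so do their $(\mathbf t,\mathbf 0)$-balls.*

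**Claim 1.** *Let $(\mathbf a,\mathbf b)\le(\mathbf a',\mathbf b')$. An $(\mathbf a',\mathbf b')$-decodable code is $(\mathbf a,\mathbf b)$-decodable.*

*Proof.* In each direction, delete any $a_i'-a_i$ hyperplanes of the received array and insert any $b_i'-b_i$. The result lies in the $(\mathbf a',\mathbf b')$-ball of the codeword. ∎

The class UP consists of the languages in NP that have a verifier accepting at most one witness for each input. The next lemma is due to Grollmann and Selman [10] and Ko [11]. We include the proof to fix the lengths.

**Lemma 1.** *If $\mathrm P\ne\mathrm{UP}$, there is a polynomial-time computable injective function $f$ with $|f(w)|=|w|+1$ such that no polynomial-time algorithm recovers $w$ from $f(w)$ for all sufficiently long $w$.*

*Proof.* Take a language in $\mathrm{UP}\setminus\mathrm P$ whose witnesses for $x$ have length exactly $\ell(|x|)$, for an increasing polynomial $\ell$. If $w=(x,z)$ where $z$ is the witness for $x$, put $f(w)=(1,x,0^{|z|})$. Otherwise put $f(w)=(0,w)$. This map is injective. Running an inverter on $(1,x,0^{\ell(|x|)})$ and checking its answer would decide the language. ∎

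We also use three known constructions. A *self-matching* of a word $F$ is a set of pairs $(i,i')$, strictly increasing in both coordinates, with $i\ne i'$ and $F_i=F_{i'}$.

- **(F1)** [12], [13]. For $n>\tau$ there is a linear space of binary $n\times n$ matrices, of dimension $n(n-\tau)$, whose nonzero members have rank greater than $\tau$. A basis can be computed in polynomial time.
- **(F2)** [14, Thm. 1.3], [15]. For every $\eta>0$ there is $\kappa_0>0$ such that, for all large $N$, some binary code of length $N$ and rate at least $1-\eta$ can be encoded, and decoded from $\kappa_0N$ insertions and deletions, in polynomial time. (To reach a given length, pad with zeros. Truncating the received word then at most doubles the number of errors.)
- **(F3)** [16], [17]. Over an alphabet of some absolute constant size, one can construct in deterministic polynomial time a word of any given length in which every substring $F$ has only self-matchings of size at most $|F|/2$. Synchronization strings with a small constant parameter have this property.

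## III. Decoding a Fixed Number of Insertions/Deletions

This section is devoted to the following classification. A set $S\subseteq\{\mathbf a:\mathbf 0\le\mathbf a\le\mathbf t\}$ is a *down-set* if $\mathbf 0\le\mathbf a\le\mathbf a'\in S$ implies $\mathbf a\in S$.

**Theorem 2.** *Fix $\mathbf t\neq\mathbf 0$ and let $\tau=\sum_it_i$.*

1. *For every explicit $\mathbf t$-deletion-correcting code there is a down-set $S$ such that, for $\mathbf a+\mathbf b\le\mathbf t$, the code is $(\mathbf a,\mathbf b)$-decodable if and only if $\mathbf a\in S$. If $d=1$, then $S$ is empty or equals $\{0,\dots,t\}$.*
2. *If $d\ge2$ and $\mathrm P\ne\mathrm{UP}$, every down-set $S$ arises in this way from a code with redundancy at most $\tau n^{d-1}+O(\sqrt n)$.*

The leading term of the redundancy is optimal, since a $\mathbf t$-deletion leaves only $\prod_i(n-t_i)$ bits.

The proof needs two intermediate results, which protect the bulk of the message. Claim 2 corrects erased hyperplanes by means of rank-metric codes, as is done for rows and columns in [7], [13]. Claim 3 passes from erasures to insertions and deletions by the syndrome compression technique of [18]. A *guess* is a choice of the surviving indices in both arrays. There are $n^{O(\tau)}$ guesses.

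**Claim 2.** *Let $d\ge2$ and $R'\subseteq[n]^d$. One can compute in polynomial time a linear space $V$ of arrays vanishing on $R'$, with $\dim V\ge n^d-\tau n^{d-1}-|R'|$, in which no nonzero array is supported on a union of $\tau$ hyperplanes.*

*Proof.* Group the cells $(j_1,\dots,j_d)$ by the values of $j_i-j_1\bmod n$ for $3\le i\le d$. Each of the $n^{d-2}$ groups is an $n\times n$ matrix indexed by $(j_1,j_2)$, and every hyperplane meets it in one row or one column. Require each matrix to lie in the space (F1), and require the array to vanish on $R'$. A matrix supported on $\tau$ rows and columns has rank at most $\tau$, so it is zero. ∎

**Claim 3.** *For $\mathbf P\in V$ one can compute in polynomial time a string $\mathrm{hash}(\mathbf P)$, of a fixed length $O(\log n)$, with the following property. If $\mathbf a+\mathbf b\le\mathbf t$, then $\mathbf P$ can be recovered in polynomial time from $\mathrm{hash}(\mathbf P)$ and any $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf P)$.*

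*Proof.* Let $\mathcal N$ be the set of $\mathbf P'\in V\setminus\{\mathbf P\}$ whose $(\mathbf t,\mathbf 0)$-ball meets that of $\mathbf P$. By Claim 2, each choice of deleted hyperplanes in the two arrays allows at most one $\mathbf P'$, which linear algebra finds. Hence $|\mathcal N|\le n^{2\tau}$, and $\mathcal N$ can be listed.

Read arrays as integers below $2^{n^d}$. The product of the differences $\mathbf P-\mathbf P'$, over $\mathbf P'\in\mathcal N$, has fewer than $n^{d+2\tau}$ prime divisors. So some prime $p\le n^{2(d+2\tau)}$ divides none of them. Put $\mathrm{hash}(\mathbf P)=(p,\mathbf P\bmod p)$.

The decoder lists all $\mathbf P'\in V$ with $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf P')$, at most one for each guess. By Theorem 1 the list lies in $\mathcal N\cup\{\mathbf P\}$, so the residue identifies $\mathbf P$. ∎

*Proof of Theorem 2.* **Part 1.** Suppose that the code is $(\mathbf a',\mathbf b')$-decodable, and let $\mathbf a\le\mathbf a'$ and $\mathbf a+\mathbf b\le\mathbf t$. Given $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathrm{Enc}(u))$, try all ways to delete $b_i$ hyperplanes in each direction. One of the results lies in the $(\mathbf a,\mathbf 0)$-ball of the codeword, and Claim 1 decodes it. Test each candidate $u'$ for $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathrm{Enc}(u'))$ by trying all guesses. By Theorem 1, only $u$ passes. This gives the first assertion.

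If $d=1$ and $S\neq\emptyset$, then uncorrupted codewords can be decoded. Only polynomially many vectors contain $\mathbf Y$ in their ball, and we can try them all.

**Part 2.** *Construction.* Let $f$ be as in Lemma 1 and let $m=\lfloor\sqrt n\rfloor$. A message is a triple $(\sigma,w,\mu)$ with $w\in\{0,1\}^m$. The string $\sigma$ has constant length and selects, through a fixed surjection, a vector $\mathbf a^*\le\mathbf t$ outside $S$. If there is no such vector, we omit $\sigma$ and $w$ throughout.

We reserve two kinds of cells.

- The *header* consists of consecutive cubes of side $4\tau+1$ along the main diagonal, starting at $(\tau+1)\mathbf 1$. There is one cube for each bit of a string made of $\sigma$, $f(w)$ and a hash value.
- For $i\in[d]$ and $\rho\in[\tau]$, the *strip* $(i,\rho)$ consists of $(\tau+1)m$ cells. Its $j$-th cell has $i$-th coordinate $\rho$ and all other coordinates equal to $\tau+j$.

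Since $d\ge2$, all these cells are distinct. Let $R$ be their union, and let $R'$ be the set of cells within $\ell_\infty$-distance $2\tau$ of $R$. Then $|R'|=O(\sqrt n)$.

Encode $\mu$ injectively as an array $\mathbf P$ in the space $V$ of Claim 2, using $|\mu|=n^d-\tau n^{d-1}-|R'|$ bits. The codeword $\mathbf X$ equals $\mathbf P$ outside $R$. Each header cube is filled with its bit of $(\sigma,f(w),\mathrm{hash}(\mathbf P))$. If $\rho\le a_i^*$, strip $(i,\rho)$ holds $w$ with each bit repeated $\tau+1$ times. The other strips are zero. The redundancy is as claimed.

*The code corrects $\mathbf t$ deletions.* Let $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ with $\mathbf a+\mathbf b\le\mathbf t$. A surviving cell moves by at most $\tau$ in each coordinate. For each header cube, read $\mathbf Y$ at the $2\tau+1$ middle diagonal positions of the cube. At most $\tau$ of them lie in inserted hyperplanes, and the others come from that cube. A majority vote recovers the header.

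Now set to zero all cells of $\mathbf Y$ within distance $\tau$ of $R$. This clears every surviving cell that came from $R$, and each cleared surviving cell came from $R'$, where $\mathbf P$ vanishes. The result therefore lies in $\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf P)$, and Claim 3 recovers $\mathbf P$.

Thus $\sigma$, $f(w)$ and $\mu$ are always recovered in polynomial time. As $f$ is injective, the code is $\mathbf t$-deletion-correcting.

*Patterns with $\mathbf a\in S$ are decodable.* Since $S$ is a down-set and $\mathbf a^*\notin S$, we have $a_i<a_i^*$ for some $i$. So the hyperplane containing some strip $(i,\rho)$ with $\rho\le a_i^*$ is not deleted. Deletions in the other directions remove at most $\tau$ cells of this strip, so every bit of $w$ survives in it. For each guess and each strip, read off a candidate $w'$ and test whether $f(w')=f(w)$.

*Patterns with $\mathbf a\notin S$ are not decodable.* Suppose that we are given only $f(w)$. Take $n=|w|^2$ and $\mu=0$, and let $\sigma$ select $\mathbf a^*=\mathbf a$. We can write down the whole codeword except for the copies of $w$, and these lie in the first $a_i$ hyperplanes of direction $i$, for $i\in[d]$. Delete those hyperplanes and insert $b_i$ zero hyperplanes in each direction. We have computed an element of $\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ from $f(w)$ alone. A decoder would return $w$, contradicting Lemma 1. ∎

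For $\mathbf t=\mathbf e_1$ and $S=\{\mathbf 0\}$ we obtain a code for which one hyperplane insertion is easy to decode and one hyperplane deletion is hard.

## IV. Decoding Insertions and Deletions: General Case

When the number of errors grows with $n$, exhaustive search is no longer available. We show that Claim 1 is then essentially the only rule, in every dimension.

**Theorem 3.** *For all $d\ge1$ and $\gamma,\varepsilon,\eta\in(0,1)$ there is $\delta>0$ such that the following holds if $\mathrm P\ne\mathrm{UP}$. Let $t=\lfloor\delta n\rfloor$. Let $H_n$ be a nonempty set of patterns $(\mathbf a^*,\mathbf b^*)$ with $\mathbf a^*+\mathbf b^*\le t\mathbf 1$, each of whose entries is zero or at least $n^\gamma$. Suppose that $H_n$ can be listed in time polynomial in $n$. Then there is an explicit $t\mathbf 1$-deletion-correcting code of rate at least $1-\eta$ with the following properties.*

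1. *The code is not decodable for any pattern that belongs to $H_n$ for all large $n$.*
2. *One polynomial-time algorithm decodes every pattern $(\mathbf a,\mathbf b)$ with $\mathbf a+\mathbf b\le t\mathbf 1$ that satisfies this condition: for each $(\mathbf a^*,\mathbf b^*)\in H_n$, some entry of $(\mathbf a,\mathbf b)$ is smaller than $1-\varepsilon$ times the corresponding entry of $(\mathbf a^*,\mathbf b^*)$.*

We can no longer write $w$ into the codeword, since a few insertions cannot erase anything that is written. Instead we take a public word $Z$ and record $w$ in the *positions* of a few symbols omitted from $Z$. That many insertions restore $Z$ and leave no trace of $w$. The difficulty is to show that fewer insertions cannot do this, even with the help of $\delta n$ deletions, which can forge long stretches of $Z$.

We need three intermediate results. Claim 4 provides the word $Z$. Lemma 2 shows that hiding one omitted symbol costs one full insertion, and that hiding one added symbol costs one full deletion. Lemma 3 recovers $w$ from the positions that remain visible.

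Call a word *$L$-rigid* if, for every substring of length $z\ge L$, each self-matching of that substring has at most $z-z/L$ pairs.

**Claim 4.** *For some absolute constant $L$, binary $L$-rigid words of every length can be constructed in polynomial time.*

*Proof.* Take a word from (F3) over the alphabet $[c]$. Replace each symbol $r$ by the block $11\,0^r1\,0^{c+1-r}$, of length $\ell=c+4$, and truncate to the desired length. The string $11$ occurs only at the start of a block. Put $L=8\ell$.

A substring of length $z\ge L$ contains $k\ge z/(2\ell)$ full blocks. Consider a self-matching with $z-e$ pairs. All but at most $2e$ of the full blocks are matched entirely, and to consecutive positions. Each such block is matched to a different full block carrying the same symbol. By (F3), $k-2e\le k/2$. Hence $e\ge k/4\ge z/L$. ∎

An *alignment* of words $Z$ and $W$ is a lattice path from $(0,0)$ to $(|Z|,|W|)$ with three kinds of steps. A *deletion* is a step $(1,0)$ and an *insertion* is a step $(0,1)$. Both are *edits*. A *match* is a step $(1,1)$, allowed to end at $(i,j)$ only if $Z_i=W_j$. The *location* of a step is the first coordinate of its endpoint. Put $K=6L$.

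**Lemma 2.** *Let $Z$ be $L$-rigid, and let $D$ be the least number of edits in an alignment of $Z$ and $W$. From $Z$ and $W$ one can compute in polynomial time a set of at most $2KD$ marked locations with the following property. Let $A$ be any alignment of $Z$ and $W$, and let $E$ be a set of edits of $A$ whose locations are pairwise at least $K$ apart. Then the number of edits in $E$ with unmarked locations is at most the number of insertions of $A$, and at most the number of deletions of $A$.*

*Proof.* Compute an alignment $A'$ with $D$ edits. Mark every interval $I\subseteq\{0,\dots,|Z|\}$ such that at least $|I|/K$ edits of $A'$ are located in $I$. A minimal family of these intervals with the same union covers each point at most twice. So at most $2KD$ locations are marked.

Cut $A$ and $A'$ into segments at their common vertices. Consider a segment from $(i_0,j_0)$ to $(i_1,j_1)$ in which $A$ has $k\ge1$ edits of $E$ with unmarked locations. Let $\alpha$ and $\beta$ be the numbers of deletions and insertions of $A$ in this segment. It suffices to prove $\min(\alpha,\beta)\ge k$ and sum over the segments.

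Let $z=i_1-i_0$, and let $e$ be the number of edits of $A'$ in the segment. The interval $[i_0,i_1]$ contains an unmarked location, so $e<(z+1)/K$. Both paths have the same endpoints, so $|\alpha-\beta|\le e$.

If $z<K$, then $e=0$ and $k=1$. Thus $\alpha=\beta$ and $\alpha+\beta\ge1$, which gives $\min(\alpha,\beta)\ge1$.

If $z\ge K$, then $e\le2z/K$ and $k\le z/K+1\le2z/K$. Pair $i$ with $i'$ whenever, within the segment, $A$ matches $Z_i$ and $A'$ matches $Z_{i'}$ to the same position of $W$. The paths share no step in this segment, so $i\ne i'$. We obtain a self-matching of $Z_{i_0+1}\cdots Z_{i_1}$ with at least $z-\alpha-e$ pairs. Rigidity gives $\alpha+e\ge z/L$, and therefore

$$\min(\alpha,\beta)\ge\frac zL-2e\ge\frac{6z}K-\frac{4z}K\ge k.\qquad\blacksquare$$

**Lemma 3.** *For all $\gamma,\varepsilon\in(0,1)$ there are $\theta,\gamma'\in(0,1)$ such that the following holds for all large $M$, all $M^\gamma\le s\le M$ and all $2\le m\le M^{\gamma'}$. There is a map $T_s$ from $\{0,1\}^m$ to the $s$-subsets of $[M]$, and an algorithm that, given $T'\subseteq[M]$ with $|T'|\le\theta M$, outputs a list containing every $w$ with $|T_s(w)\cap T'|\ge\varepsilon s$. The map and the algorithm run in time polynomial in $M$.*

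This is an extractor code in the sense of [19]. We assemble one with the required parameters from standard parts in the Appendix.

*Proof of Theorem 3.* **Parameters.** Take $\theta,\gamma'$ from Lemma 3, an integer $c>1/\gamma'$, and $\kappa_0$ from (F2) for rate $1-\eta/2$. Let $\kappa>0$ be small in terms of $d$, $\eta$ and $\kappa_0$. Put

$$g=\lfloor\kappa n\rfloor,\qquad M=\Big\lfloor\frac g{4K}\Big\rfloor,\qquad\delta=\frac{\theta\kappa}{32K^2},\qquad m=\lfloor n^{1/c}\rfloor .$$

For large $n$ we have $4Kt\le\theta M$ and $2KM+t\le g$. Lemma 3 then applies to every $s$ with $n^\gamma\le s\le t$. Put $T_0(w)=\emptyset$.

**Construction.** Let $Z$ be an $L$-rigid word of length $KM$. For $T\subseteq[M]$, obtain $Z_T^-$ from $Z$ by deleting the positions $Kx$ with $x\in T$. Obtain $Z_T^+$ by inserting a zero after each of these positions.

A message is a triple $(\sigma,w,\mu)$. Here $w\in\{0,1\}^m$, and the $O(\log n)$ bits of $\sigma$ select a pattern $(\mathbf a^*,\mathbf b^*)$ through a surjection onto $H_n$. For each direction $i$ form the *track*

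$$u^i=Z^-_{T_{b_i^*}(w)}\;Z^+_{T_{a_i^*}(w)}\;0^{\ell_i},$$

where $\ell_i$ makes the length equal to $g$. Note that $\ell_i$ does not depend on $w$.

Encode $(\sigma,f(w),\mu)$ with the code (F2) of length $(n-g)^d$, and call the result the *payload*. The codeword $\mathbf X$ is filled as follows.

- The cells with all coordinates greater than $g$ hold the payload in lexicographic order.
- A cell with exactly one coordinate $j_i\le g$ holds the symbol $u^i_{j_i}$.
- All other cells are zero.

The rate is at least $(1-\eta/2)(1-\kappa)^d-o(1)\ge1-\eta$.

**The code corrects $t\mathbf 1$ deletions.** Let $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ with $\mathbf a+\mathbf b\le t\mathbf 1$. Read in lexicographic order, $\mathbf Y$ is a word of length at most $(n+t)^d$. The surviving payload cells form a common subsequence of this word and the payload, of length at least $(n-g-t)^d$. The two words thus differ by at most

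$$(n+t)^d+(n-g)^d-2(n-g-t)^d=O_d(\kappa)\,n^d\le\kappa_0(n-g)^d$$

edits. So $\sigma$, $f(w)$ and $\mu$ are recovered in polynomial time, and they determine the message.

**Part 2.** It remains to find $w$. We have $b_i<(1-\varepsilon)b_i^*$ or $a_i<(1-\varepsilon)a_i^*$ for some $i$. In every other direction choose a surviving index greater than $g$. The corresponding line of $\mathbf X$ in direction $i$ begins with $u^i$. It is turned into a line of $\mathbf Y$ by $a_i$ deletions and $b_i$ insertions.

Suppose first that $b_i<(1-\varepsilon)s$, where $s=b_i^*$, and put $T=T_s(w)$. Some substring $W$ of that line of $\mathbf Y$ arises from $Z_T^-$ by at most $t$ edits, of which at most $b_i$ are insertions. This gives an alignment of $Z$ and $W$ with at most $2t$ edits, at most $b_i$ insertions, and a deletion at each location $Kx$ with $x\in T$. By Lemma 2, at most $b_i$ of these locations are unmarked.

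Suppose next that $a_i<(1-\varepsilon)s$, where $s=a_i^*$, and again put $T=T_s(w)$. Some substring $W$ arises from $Z_T^+$ by at most $t$ edits, of which at most $a_i$ are deletions. Say that $a'$ of the deletions remove added zeros. We get an alignment of $Z$ and $W$ with at most $2t$ edits, at most $a_i-a'$ deletions, and insertions at $s-a'$ of the locations $Kx$ with $x\in T$. By Lemma 2, at most $a'+(a_i-a')=a_i$ of the $s$ locations are unmarked.

In both cases the set $T'=\{x\in[M]:Kx\text{ is marked}\}$ satisfies

$$|T'|\le4Kt\le\theta M,\qquad|T'\cap T_s(w)|\ge\varepsilon s .$$

The decoder tries every direction, every line, every substring $W$ and every nonzero entry $s$ of $(\mathbf a^*,\mathbf b^*)$. Whenever $|T'|\le\theta M$, it runs Lemma 3. The word $w$ appears on one of the lists, and comparison with the known value $f(w)$ identifies it.

**Part 1.** Suppose that we are given only $f(w)$. Take $n=|w|^c$ and $\mu=0$, and let $\sigma$ select the pattern in question. Compute the payload. Build an array $\mathbf Y$ by the rule that defines $\mathbf X$, with each track $u^i$ replaced by

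$$v^i=Z\,Z\,0^{\ell_i}$$

and the threshold $g$ in direction $i$ replaced by $|v^i|=g-a_i^*+b_i^*$. This does not require $w$.

The tracks $u^i$ and $v^i$ have the common subsequence $Z^-_{T_{b_i^*}(w)}Z\,0^{\ell_i}$, of length $g-a_i^*$. Keeping its indices and all payload indices, in each direction, gives the same subarray of $\mathbf X$ and of $\mathbf Y$. Hence $\mathbf Y\in\mathbb{ID}_{\mathbf a^*,\mathbf b^*}(\mathbf X)$. A decoder would return $w$, contradicting Lemma 1. ∎

Letting $H_n$ consist of a single pattern gives the following.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{UP}$, and let $d\ge1$ and $\gamma,\eta\in(0,1)$. There is $\delta>0$ such that, with $t=\lfloor\delta n\rfloor$ and $s=\lceil n^\gamma\rceil$, explicit $t\mathbf 1$-deletion-correcting codes of rate at least $1-\eta$ exist of each of the following kinds:*

1. *decodable from $t\mathbf 1$ deletions, but not from $s\mathbf e_1$ insertions;*
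2. *decodable from $t\mathbf 1$ insertions, but not from $s\mathbf e_1$ deletions;*
3. *decodable from $t\mathbf 1$ deletions and from $t\mathbf 1$ insertions, but not from $s\mathbf e_1$ deletions combined with $s\mathbf e_1$ insertions.*

The third item concerns the insdel equivalence of [8]. Having decoders for both pure kinds of error does not give a decoder for their mixtures.

## V. Algorithmic Equivalence

We now turn to the tightness of these results, beginning with the assumption.

**Theorem 4.** *The following statements are equivalent, for any fixed $d\ge2$ in the third.*

1. *$\mathrm P=\mathrm{UP}$.*
2. *For every $t=t(n)$, every explicit code for vectors that is decodable from $t$ deletions is decodable from $t$ insertions.*
3. *Every explicit code for $d$-dimensional arrays that is decodable from one $x_1$-insertion is decodable from one $x_1$-deletion.*

*Moreover, if $\mathrm P=\mathrm{UP}$, and if $d=1$ or $\mathbf t$ is fixed, then every explicit $\mathbf t$-deletion-correcting code is $(\mathbf a,\mathbf b)$-decodable for all $\mathbf a+\mathbf b\le\mathbf t$.*

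*Proof.* If $\mathrm P\ne\mathrm{UP}$, statement 2 fails by Corollary 1 and Claim 1, and statement 3 fails by Theorem 2.

Assume $\mathrm P=\mathrm{UP}$. The relation $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ can be tested in polynomial time. For $d=1$ we compute a longest common subsequence, and for fixed $\mathbf t$ we try all guesses. Consider the language of triples $(1^n,\mathbf Y,j)$ such that some message $u$ with $u_j=1$ has $\mathbf Y\in\mathbb{ID}_{\mathbf a,\mathbf b}(\mathrm{Enc}_n(u))$. By Theorem 1 the witness $u$ is unique. So the language is in UP, hence in P, and we can decode bit by bit.

This proves the last assertion. Statements 2 and 3 follow, because the codes in them are deletion-correcting. For statement 3 this uses the insertion-to-deletion direction of [8]. ∎

For vectors, the number $n^\gamma$ in the first item of Corollary 1 cannot be lowered to $O(\log n)$.

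**Claim 5.** *Let $d=1$ and fix $\delta>0$. An explicit code that is decodable from $t=\lfloor\delta n\rfloor$ deletions is decodable from $b=O(\log n)$ insertions.*

*Proof.* Split the received word into $O(b/\delta)$ blocks of length at most $t/b$. For each choice of $b$ blocks, delete them, keep the first $n-t$ remaining symbols, and run the deletion decoder. There are $2^{O(b/\delta)}=n^{O(1)}$ choices, and one of them removes all inserted symbols. Output the candidate whose codeword is a subsequence of the received word. It is unique by Theorem 1. ∎

Two questions remain open. We do not know what happens between $\log n$ and $n^\gamma$ insertions. For $d\ge2$ and a growing number of errors, we do not know whether $\mathrm P=\mathrm{UP}$ suffices for efficient decoding, because the error positions need not be unique.

## Appendix

Here we prove Lemma 3. We concatenate a Parvaresh–Vardy code [20] with pairwise independent hashing, and decode it by the interpolation argument of [20], [21]. In characteristic two, irreducible polynomials and roots of polynomials can be found in deterministic polynomial time [22], [23].

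**Parameters.** Put $\theta=\varepsilon^2/32$, $r=2\lceil4/\gamma\rceil$ and $\gamma'=\gamma/(8r+8)$. Let $q$ be a power of two with $M^{\gamma/4}\le q\le2M^{\gamma/4}$, and put $h=\lfloor(4q^r/\varepsilon)^{1/(r+1)}\rfloor+1$. Since $h=O(q^{1-1/(r+1)})$ and $m\le q^{1/(2r+2)}$, for large $M$ we have

$$q^2\le s,\qquad q^{r/2}\ge M,\qquad(r+1)hm<\varepsilon q/8.\tag{1}$$

Let $Q$ be the largest power of two with $sQ\le M$, so that $sQ>M/2$. Regard $[s]\times[Q]$ as a subset of $[M]$. Partition $[s]$ into groups $J_x$, $x\in\mathbb F_q$, with $q\le|J_x|\le2s/q$.

**The map.** Let $G$ be the field with $q^{r/2}$ elements, and identify $\mathbb F_q^r$ with $G^2$. Fix distinct elements $\alpha_1,\dots,\alpha_s\in G$ and a map $\pi:G\to[Q]$ with fibers of equal size. For $v=(v_1,v_2)\in G^2$ put $\varphi_j(v)=\pi(v_1+\alpha_jv_2)$. If $v$ is uniform, the values $\varphi_j(v)$ are uniform and pairwise independent.

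Fix an irreducible polynomial $\Lambda\in\mathbb F_q[X]$ of degree $m$. Let $P\in\mathbb F_q[X]$ have the bits of $w$ as its coefficients, so $\deg P<m$. Put $P_k=P^{h^k}\bmod\Lambda$ for $0\le k<r$, and $v_x(w)=(P_0(x),\dots,P_{r-1}(x))$. Define

$$T_s(w)=\{(j,\varphi_j(v_x(w))):x\in\mathbb F_q,\ j\in J_x\}.$$

This set has exactly $s$ elements.

**Inner decoding.** Call $x$ *light* if $T'$ contains at most an $\varepsilon/4$ fraction of $J_x\times[Q]$. The groups that are not light have total size at most $4\theta M/(\varepsilon Q)\le\varepsilon s/4$.

For light $x$, let $S_x$ be the set of $v$ such that $(j,\varphi_j(v))\in T'$ for at least $\varepsilon|J_x|/2$ indices $j\in J_x$. For other $x$ put $S_x=\emptyset$. These sets can be found by exhaustive search, since $q^r=M^{O(1)}$.

For light $x$ and uniform $v$, the number of such indices $j$ has mean and variance at most $\varepsilon|J_x|/4$. By Chebyshev's inequality, $|S_x|\le4q^r/(\varepsilon|J_x|)$. Hence

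$$\sum_x|S_x|\le4q^r/\varepsilon<h^{r+1}.\tag{2}$$

Suppose that $|T_s(w)\cap T'|\ge\varepsilon s$. The groups that are not light contribute at most $\varepsilon s/4$ to this intersection. The light groups with $v_x(w)\notin S_x$ contribute at most $\varepsilon s/2$. Each remaining group contributes at most $2s/q$. So $v_x(w)\in S_x$ for at least $\varepsilon q/8$ values of $x$.

**Outer decoding.** By (2), linear algebra gives a nonzero polynomial $\Phi(X,Y_0,\dots,Y_{r-1})$, of degree less than $h$ in each variable, that vanishes at every $(x,v)$ with $v\in S_x$. Since $m\ge2$, the polynomial $\Lambda$ has no root in $\mathbb F_q$. We may therefore divide by a power of $\Lambda(X)$ and assume that $\Lambda$ does not divide $\Phi$.

The polynomial $\Phi(X,P_0(X),\dots,P_{r-1}(X))$ has degree less than $(r+1)hm$ and has at least $\varepsilon q/8$ roots. By (1) it is zero. Reducing modulo $\Lambda$ shows that $P$ is a root, in the field $\mathbb F_q[X]/(\Lambda)$, of

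$$\Phi^*(Y)=\Phi(X,Y,Y^h,\dots,Y^{h^{r-1}})\bmod\Lambda .$$

Distinct monomials in $Y_0,\dots,Y_{r-1}$ give distinct powers of $Y$, so $\Phi^*\ne0$. Its degree is less than $h^r=M^{O(1)}$. The algorithm finds all roots of $\Phi^*$ and outputs those whose coefficients are bits. ∎
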